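\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\hbt}{\hat{\boldsymbol{t}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\moe}{\hat{\mu}_{OE}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Consistency and Variance of the Overlap-Excluded Estimator: A Short Proof under Corrected Regularity Conditions}
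\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-probability sample can be weighted by inverse participation probabilities estimated with the help of a reference survey. Ang, Clark, Loong and Holmberg proposed an Overlap-Excluded estimator of this kind and derived its variance from the sandwich formula. We give a short, self-contained proof of their consistency and variance results, for a logistic participation model and independent samples with non-vanishing sampling fractions. One identity splits the linearised error into three uncorrelated terms, whose variances are the three terms of their formula. One inequality controls the remainder. Their regularity conditions must be read in the form their derivation uses, since we show that the printed design condition does not imply consistency. Convergence of the exact expectation needs more. We prove it when the outcome is bounded, or when the standardised design error of the score has a bounded moment of order above three. No order below three suffices.
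\end{abstract}

\section{Introduction}\label{sec:intro}

Administrative records and volunteer panels often measure a variable of interest on a large but unrepresentative part of a population. If a probability survey records the same auxiliary variables, the chance of appearing in such a dataset can be modelled. Weighting by the reciprocals of the fitted probabilities then gives an Inverse Probability Weighted (IPW) estimator of the population mean. Its error has two sources, the participation mechanism and the survey design.

Several ways of fitting the model have been analysed. \citet{chen2020} used a pseudo-likelihood that needs no linkage between the samples. \citet{kimwang2019} used membership indicators observed in the survey, and estimated the variance by the sandwich formula. \citet{beaumont2024} developed a sample likelihood that accounts for units common to both samples. \citet{leedy2026} linearised the IPW estimator based on a likelihood of that type when the overlap is negligible.

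\citet{ang2026} introduced the Overlap-Excluded (OE) pseudo-likelihood, in which the survey represents only the units outside the non-probability sample. Their Theorem 1 asserts that the resulting IPW estimator is consistent and asymptotically unbiased, and gives a three-term approximation to its variance. Following \citet{chen2020}, they evaluate the sandwich matrix of a joint system of estimating equations. For consistency and the validity of the expansion they appeal to the M-estimation argument of \citet{stefanski2002}. We know of no other proof for this estimator.

This paper replaces the sandwich calculation by one identity, and the appeal to M-estimation theory by an elementary bound on the remainder. Consistency and the variance formula need only concavity, the mean value theorem and second-moment bounds.

The theorem cannot be proved word for word, because it is false on a literal reading. Its design condition concerns the auxiliary and outcome variables themselves, whereas its derivation needs the score and the derivative of the score to be well behaved. We assume exactly the latter, together with a uniformly positive definite information matrix. Likewise, convergence of the exact expectation does not follow from consistency. We prove it for bounded outcomes, or under a moment condition on the design whose threshold cannot be lowered.

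Section \ref{sec:setup} fixes notation. Section \ref{sec:oe} states the theorem and relates the proof to earlier work. Section \ref{sec:examples} gives the two counterexamples, which play no part in the proof, and Section \ref{sec:conclusion} concludes. The regularity conditions and the whole proof are in the Appendices.

\section{Basic Setup}\label{sec:setup}

The population $\mathcal U$ has $N$ units, with fixed outcomes $y_i$ and fixed auxiliary vectors $\bx_i$. The target is $\mu_y=N^{-1}\sum_{i\in\mathcal U}y_i$. A reference sample $A$ has inclusion indicators $I_i$, inclusion probabilities $\pi^A_i$ and design weights $d^A_i=1/\pi^A_i$. A non-probability sample $B$ has indicators $\delta_i$ and participation probabilities $\pi^B_i$. We observe $(\bx_i,y_i)$ on $B$ and $(\bx_i,\delta_i)$ on $A$. The sample sizes are $n_A$ and $n_B$, understood as expected sizes when they are random.

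The assumptions on participation are those of \citet{ang2026}.
\begin{enumerate}
\item[\textbf{A1}] \textit{Ignorability}: $\pi^B_i$ depends on the population values only through $\bx_i$.
\item[\textbf{A2}] \textit{Positivity}: every $\pi^B_i$ is positive.
\item[\textbf{A3}] \textit{Independence}: the $\delta_i$ are independent.
\end{enumerate}
As in their likelihood, independence in \textbf{A3} is mutual. As in their derivation, the sample $A$ is independent of the sample $B$. The model is logistic, so that $\pi^B_i=\sigma(\bx_i^T\bth_0)$ with $\sigma(s)=1/(1+e^{-s})$.

We write $\av{a}=N^{-1}\sum_{i\in\mathcal U}a_i$ for a population average, and usually drop the index $i$. Put
\[
p=\pi^B,\qquad q=1-p,\qquad r=y-\mu_y,\qquad \varepsilon=\delta-p,\qquad \omega=Id^A-1 .
\]
The participation error $\varepsilon_i$ and the design error $\omega_i$ have mean zero, and their variances are $p_iq_i$ and $d^A_i-1$. The Euclidean norm of a vector or matrix is $|\cdot|$, and $\|X\|_k=(E|X|^k)^{1/k}$. Probabilities refer to the joint distribution of the two samples.

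\section{Overlap-Excluded IPW Estimation}\label{sec:oe}

Let $\hat{\bth}$ maximise the OE pseudo-log-likelihood
\[
l_{OE}(\bth)=\sum_{i\in B}\log\sigma(\bx_i^T\bth)+\sum_{i\in A\setminus B}d^A_i\log\{1-\sigma(\bx_i^T\bth)\}.
\]
With $\hat\pi^B_i=\sigma(\bx_i^T\hat{\bth})$, the OE IPW estimator is
\[
\moe=\sum_{i\in B}\frac{y_i}{\hat\pi^B_i}\Big/\sum_{i\in B}\frac{1}{\hat\pi^B_i}.
\]
So that its moments are defined, we set $\moe=0$ if $B$ is empty or there is no unique maximiser.

Observe that $l_{OE}$ is a logistic log-likelihood over $\mathcal U$ with unit weights
\begin{equation}\label{eq:m}
m=\delta+Id^A(1-\delta)=1+\omega(q-\varepsilon),\qquad m\ge\delta .
\end{equation}
Writing $p_{\bt}=\sigma\{\bx^T(\bth_0+\bt)\}$, the gradient of $l_{OE}/N$ at $\bth_0+\bt$ is therefore
\[
\bS(\bt)=\av{m(\delta-p_{\bt})\bx}.
\]

\subsection{Consistency and variance of the estimator}

We consider a sequence of populations with $N\to\infty$ and with $\bx$ of fixed dimension. Apart from bounds on the $\pi^A_i$, the conditions on the design concern two Horvitz--Thompson errors,
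\[
\bT_1=\av{\omega pq\,\bx},\qquad \bT_2=\av{\omega pq^2\bx\bx^T}.
\]

\begin{theorem}\label{thm:main}
Suppose that \textbf{A1}--\textbf{A3} and the logistic model hold, that $A$ and $B$ are independent, and that conditions \textbf{C1}, \textbf{C2}, \textbf{C3*} and \textbf{C4} of Appendix \ref{app:conditions} hold.
\begin{enumerate}
\item[(a)] With probability tending to one, $\hat{\bth}$ exists and is unique. Moreover,
\[
\moe-\mu_y=L+o_p(N^{-1/2})=O_p(N^{-1/2}),
\]
so $\moe$ is consistent. Here $E(L)=0$ and, exactly,
\begin{equation}\label{eq:var}
\begin{split}
\Var(L)={}&\frac1{N^2}\sum_{i\in\mathcal U}\pi^B_i(1-\pi^B_i)\Bigl[\frac{y_i-\mu_y}{\pi^B_i}-\bb^T\bx_i\Bigr]^2+\bb^T\bV\bb\\
&+\frac1{N^2}\sum_{i\in\mathcal U}(\pi^B_i)^3(1-\pi^B_i)(d^A_i-1)(\bb^T\bx_i)^2,
\end{split}
\end{equation}
where $\bb=\av{pq\,\bx\bx^T}^{-1}\av{qr\bx}$ and $\bV$ is the design variance of $N^{-1}\sum_{i\in A}d^A_ip_iq_i\bx_i$.
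\item[(b)] If the $y_i$ are uniformly bounded, or if $\|\bT_1\|_k=O(N^{-1/2})$ for some $k>3$, then $E(\moe)-\mu_y\to0$.
\item[(c)] If $\|\bT_1\|_k=O(N^{-1/2})$ for some $k>12$, then $\Var(\moe)=\Var(L)+o(N^{-1})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:proof}.

\begin{remark}
Formula \eqref{eq:var} is the one in Theorem 1 of \citet{ang2026}. In their derivation the approximate variance is the variance of the linear term, and convergence of the expectation is identified with convergence in probability. Part (a) thus contains all their conclusions in the sense in which they derive them. Parts (b) and (c) give the conclusions for the exact mean and variance of $\moe$.
\end{remark}

\subsection{Comparison with earlier derivations}

\citet{ang2026} differentiate a stacked system for $(\mu,\bth)$ and invert its expected Jacobian. They compute three variance and covariance blocks, two of them by conditioning on $A$. They then multiply out the sandwich and complete a square. Here the linear term is written as
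\begin{equation}\label{eq:L}
L=\av{\varepsilon\,(r/p-\bb^T\bx)}+\av{\omega\,pq\,\bb^T\bx}-\av{\varepsilon\omega\,p\,\bb^T\bx}.
\end{equation}
These are the effect of $B$, the effect of $A$ and their interaction. They are uncorrelated, so \eqref{eq:var} can be read off term by term. The linear form of \citet{leedy2026}, for a different estimator, has only two terms because the overlap is assumed negligible. In the present setting the expected overlap is of order $N$.

Two further observations keep the remainder analysis short. Since $m\ge\delta$, the sample $B$ alone supplies the curvature needed to locate $\hat{\bth}$. Also, the choice of $\bb$ removes the first-order effect of $\hat{\bth}-\bth_0$, so we need only a bound on this difference and never an expansion of it.

The underlying techniques are known. The split into main effects and an interaction is the decomposition of \citet{hoeffding1948}. Its analogue for cross-classified samples is due to \citet{ohlsson1996}; see \citet{juillard2017}. Subtracting a multiple of the score is a standard linearisation device \citep{randles1982,kimrao2009}, also used by \citet{leedy2026}. Locating an estimator by concavity follows \citet{hjort2011}, and our version is close to Lemma 3 of \citet{chardon2024}. The multiplicative control of the logistic derivative is the property exploited by \citet{bach2010}. What we need of these ideas is proved below.

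\section{Counterexamples to the Literal Statement}\label{sec:examples}

Both examples have a scalar $x$, independent samples and a correct logistic model. Both satisfy \textbf{A1}--\textbf{A3}, \textbf{C1}, \textbf{C2} and \textbf{C4}. They also satisfy the design condition printed by \citet{ang2026}, which is
\begin{enumerate}
\item[\textbf{C3}] $\av{\omega u}=O_p(n_A^{-1/2})$ for $u=\bx$ and $u=y$.
\end{enumerate}

\subsection{The printed design condition does not give consistency}

Let $x=1$ on half of the population, and let $x=0$ and $x=2$ on a quarter each. Take $y=x$ and $\theta_0=1$. Let $A$ be the set $\{x=1\}$ or its complement, each with probability $1/2$. Then $\av{\omega x}=\av{\omega y}=0$, so \textbf{C3} holds.

Condition on $A=\{x=1\}$. By the law of large numbers, the derivative of $l_{OE}/N$ at $\theta$ converges in probability to
\[
\tfrac12\sigma(2)\{1-\sigma(2\theta)\}+\tfrac12\sigma(1)\{1-\sigma(\theta)\}-\{1-\sigma(1)\}\sigma(\theta).
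\]
This function is strictly decreasing and is positive near $-\infty$. At $\theta=1$ it equals $\{\sigma'(2)-\sigma'(1)\}/2<0$, so its root $\theta^*$ is less than $1$. The sample score is also decreasing, and hence $\hat\theta\to\theta^*$ in probability.

Now $\moe-\mu_y=\av{\delta r/\hat\pi^B}/\av{\delta/\hat\pi^B}$. The denominator has a finite positive limit, and the numerator tends to $\{\sigma(2)/\sigma(2\theta^*)-1\}/4>0$. The conditioning event has probability $1/2$, so $\moe$ is inconsistent.

\subsection{The moment thresholds cannot be lowered}

Fix $k\ge2$, and let $N$ be large and even. Give half of the units, including unit 1, the sign $s_i=1$, and give the others $s_i=-1$. Take $\theta_0=0$ and
\[
(x_1,y_1)=(N^{1/3},N^{1/2}),\qquad (x_i,y_i)=(s_i,0)\quad\text{for } i\ne1 .
\]
Put $a=N^{-1/3}\log^2N$ and $\rho=(a\sqrt N)^{-k}=N^{-k/6}(\log N)^{-2k}$. Let $J$ equal $1$ or $-1$ with probability $\rho$ each, and $0$ otherwise. Given $J$, draw $A$ by Poisson sampling with probabilities $(1+Jas_i)/2$.

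Then $\pi^A_i=1/2$, and both \textbf{C3} and \textbf{C3*} hold because $P(J=0)\to1$. Also $E(T_1\mid J)=Ja\av{|x|}/4$ and $\|Ja\|_k=O(N^{-1/2})$. Applying Hoeffding's inequality given $J$, as in \eqref{eq:basic}, shows that $\|T_1\|_k=O(N^{-1/2})$.

Condition on $J=1$. By \eqref{eq:identity} below, $S(0)=-T_1+O_p(N^{-1/2})=-a\{1+o_p(1)\}/4$. Further, $-1\le-\av{x^2}/2\le S'\le0$, and $\hat\theta$ exists as soon as $B$ contains units of both signs. Hence $\hat\theta\le-a/5$ with probability tending to one.

If in addition $1\in B$, unit 1 has IPW weight at least $\exp(|\hat\theta|N^{1/3})$. For large $N$ this exceeds $2N\exp(|\hat\theta|)$, which bounds the sum of all other weights. Since $P(1\in B)=1/2$, it follows that, unconditionally,
\[
P(\moe\ge\sqrt N/2)\ge\rho/3\quad\text{for large }N.
\]

As $\moe\ge0$, we obtain $E(\moe)\ge\rho\sqrt N/6$. This diverges if $k<3$, although $\mu_y\to0$. Theorem \ref{thm:main}(a) gives $P(\moe\le1)\to1$, so $\Var(\moe)$ is at least a constant multiple of $N\rho$. Thus $N\Var(\moe)$ diverges if $k<12$, although $N\Var(L)$ is bounded.

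\section{Concluding Remarks}\label{sec:conclusion}

The three terms of the OE variance formula are the variances due to participation, to the reference design and to their interaction. Once the linear term is written in this way, no covariance calculation remains. A single remainder bound then yields consistency and, under the stated moment conditions, the results for the exact mean and variance. We have not examined the boundary orders $k=3$ and $k=12$.

The designs in Section \ref{sec:examples} are deliberately irregular. They show which hypotheses a proof requires, and are no objection to using the estimator with ordinary surveys.

\appendix
\section*{Appendices}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Regularity Conditions}\label{app:conditions}

\begin{enumerate}
\item[\textbf{C1}] The fractions $n_A/N$ and $n_B/N$ have limits in $(0,1)$.
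\item[\textbf{C2}] The ratios $N\pi^A_i/n_A$ and $N\pi^B_i/n_B$ lie between two positive constants.
\item[\textbf{C3*}] $\bT_1=O_p(N^{-1/2})$ and $\bT_2=o_p(1)$.
\item[\textbf{C4}] $\av{y^2}=O(1)$, $\av{|\bx|^3}=O(1)$, and $\av{pq\,\bx\bx^T}$ is positive definite uniformly in $N$.
\end{enumerate}

Conditions \textbf{C1}, \textbf{C2} and \textbf{C4} are those of \citet{ang2026}, with positive definiteness understood to mean that the least eigenvalue stays away from zero. Without this reading, one covariate could be the indicator of a single unit, and $l_{OE}$ would never have a unique maximiser.

Given the other conditions, \textbf{C3*} is equivalent to
\[
\bS(\bz)=O_p(N^{-1/2})\quad\text{and}\quad \bS'(\bz)-E\bS'(\bz)=o_p(1).
\]
Indeed, by \eqref{eq:m}, \eqref{eq:basic} and \eqref{eq:identity}, these two quantities are $-\bT_1+O_p(N^{-1/2})$ and $-\bT_2+o_p(1)$. The second property is assumed explicitly in the appendix of \citet{ang2026}, and the first is part of the M-estimation argument invoked there.

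Condition \textbf{C3*} also follows if \textbf{C3} is read as holding for every variable with $\av{u^2}=O(1)$, as it does under simple random or Poisson sampling. To see this, apply it to the entries of $pq\,\bx$ and $N^{-1/3}pq^2\bx\bx^T$. Under Poisson sampling \eqref{eq:basic} holds for fixed $a_i$ with $\omega$ in place of $\varepsilon$, so the moment conditions of parts (b) and (c) hold as well.

\subsection{Proof of Consistency and the Variance Formula}\label{app:proof}

Throughout, $N$ is large and $C$ denotes constants that do not depend on $N$. By \textbf{C1} and \textbf{C2}, the quantities $1/p_i$, $\omega_i$ and $m_i$ are bounded. By \textbf{C4} and the Cauchy--Schwarz inequality, so are $\av{r^2}$, $\av{|\bx|^2}$, $\av{|r\bx|}$ and $\bb$. Condition \textbf{C4} also gives $\max_i|y_i|\le C\sqrt N$ and $\max_i|\bx_i|\le M$, where $M$ is a constant multiple of $N^{1/3}$. Put $g=\bb^T\bx$.

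Let $a_i$ be scalars, vectors or matrices that are fixed or are functions of $A$, with $\av{|a|^2}\le\kappa^2$ for a non-random $\kappa$. Then
\begin{equation}\label{eq:basic}
\|\av{\varepsilon a}\|_k\le C_k\,\kappa N^{-1/2}\qquad(k\ge2).
\end{equation}
For $k=2$, add the variances given $A$. Larger $k$ is needed only in Step 4. That case follows by integrating, for each coordinate, the inequality $P(|\sum\varepsilon_ia_i|\ge s\mid A)\le2\exp(-2s^2/\sum a_i^2)$ of \citet[Theorem 2]{hoeffding1963}.

\textit{Step 1: The linear term.}
Define $L=\av{\delta r/p}-\bb^T\bS(\bz)$. We have $m=1+\omega(1-\delta)$ and $(1-\delta)\varepsilon=-p(q-\varepsilon)$, so
\begin{equation}\label{eq:identity}
m(\delta-p)=\varepsilon-\omega pq+\varepsilon\omega p .
\end{equation}
Together with $\av r=0$, this gives \eqref{eq:L}:
\[
L=\av{\varepsilon(r/p-g)}+\av{\omega pqg}-\av{\varepsilon\omega pg}.
\]
The first two terms are centred and independent. The third has conditional mean zero given either sample. The three terms are therefore uncorrelated. The second is $\bb^T\bT_1$, and within each of the other two the summands are uncorrelated by \textbf{A3}. Hence $E(L)=0$ and
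\[
\Var(L)=N^{-1}\av{pq(r/p-g)^2}+\bb^T\bV\bb+N^{-1}\av{pq(d^A-1)p^2g^2},
\]
which is \eqref{eq:var}. By \eqref{eq:identity}, \eqref{eq:basic} and \textbf{C3*}, we also have
\[
Z:=|L|+|\bS(\bz)|=O_p(N^{-1/2}).
\]

\textit{Step 2: Locating $\hat{\bth}$.}
Since $|(\log\sigma')'|=|1-2\sigma|\le1$ and $(1/\sigma)'(s)=-e^{-s}$, the mean value theorem gives, for each unit,
\begin{equation}\label{eq:mvt}
p_{\bt}-p=pq\,(\bx^T\bt)e^{\xi},\qquad \frac1{p_{\bt}}-\frac1p=-\frac qp(\bx^T\bt)e^{\zeta},\qquad |\xi|,|\zeta|\le M|\bt| .
\end{equation}
Choose a constant $\lambda>0$ such that $\av p$ and all eigenvalues of $\av{p^2q\,\bx\bx^T}$ are at least $2\lambda$. By \eqref{eq:basic} and Step 1,
\[
W:=|\av{\varepsilon}|+|\av{\varepsilon pq\,\bx\bx^T}|+3M|\bS(\bz)|=O_p(MN^{-1/2})=O_p(N^{-1/6}).
\]
The event $\{W<\lambda\}$ thus has probability tending to one. On it, $\av\delta$ and all eigenvalues of $\av{\delta pq\,\bx\bx^T}$ are at least $\lambda$. As $m\ge\delta$, the function $l_{OE}$ is then strictly concave, and \eqref{eq:mvt} gives
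\begin{equation}\label{eq:radial}
\bt^T\bS(\bt)\le|\bt|\,|\bS(\bz)|-\lambda|\bt|^2/3\qquad\text{for }|\bt|\le1/M .
\end{equation}
The right side is negative when $|\bt|=1/M$. So the maximum of $l_{OE}(\bth_0+\bt)$ over this ball is attained at an interior point $\hbt$, where $\bS(\hbt)=\bz$. By strict concavity, $\hat{\bth}=\bth_0+\hbt$ is the unique global maximiser. Putting $\bt=\hbt$ in \eqref{eq:radial} gives $|\hbt|\le3Z/\lambda$.

\textit{Step 3: The remainder.}
Remain on $\{W<\lambda\}$ and put $D=\av{\delta/p_{\hbt}}$. Then $D\ge\av\delta\ge\lambda$, and $D=1+\av{\varepsilon/p}+O(|\hbt|)$ by \eqref{eq:mvt}. Since $\bS(\hbt)=\bz$, \eqref{eq:mvt} also gives
\begin{equation}\label{eq:expand}
D(\moe-\mu_y)=\av{\delta r/p_{\hbt}}-\bb^T\bS(\hbt)=L+\bG^T\hbt+O(M|\hbt|^2),
\end{equation}
where the implied constants are non-random and $\bG=\av{(mpqg-\delta qr/p)\bx}$ is bounded. The definition of $\bb$ says that $\av{(pqg-qr)\bx}=\bz$. Substituting \eqref{eq:m} and $\delta=p+\varepsilon$ therefore leaves
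\[
\bG=\bT_2\bb-\av{\varepsilon(\omega pqg+qr/p)\bx}=o_p(1),
\]
by \textbf{C3*} and \eqref{eq:basic} with $\kappa=CM$.

Let $\eta=|\bG|+|\av{\varepsilon/p}|+M|\hbt|$ on $\{W<\lambda\}$, and $\eta=1$ elsewhere. Then $\eta\le C$ and $\eta=o_p(1)$. On $\{W<\lambda\}$, subtract $DL$ from \eqref{eq:expand} and divide by $D$. Elsewhere, use $|\moe-\mu_y|\le2\max_i|y_i|$. This shows that $R=\moe-\mu_y-L$ always satisfies
\begin{equation}\label{eq:master}
|R|\le CZ\eta+C\sqrt N\,\mathbf 1\{W\ge\lambda\}.
\end{equation}
Hence $R=o_p(N^{-1/2})$, which proves (a).

\textit{Step 4: Exact moments.}
For bounded $y_i$, part (b) follows from (a) by bounded convergence. Suppose instead that $\|\bT_1\|_k=O(N^{-1/2})$ with $k>3$. By \eqref{eq:basic}, the earlier bounds then hold in the form $\|Z\|_k=O(N^{-1/2})$ and $\|W\|_k=O(N^{-1/6})$. Since $\eta$ is bounded and $o_p(1)$, the inequalities of H\"older and Markov give
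\[
\|Z\eta\|_2=o(N^{-1/2}),\qquad P(W\ge\lambda)=O(N^{-k/6}).
\]
By \eqref{eq:master}, $E|R|=o(1)+O(N^{1/2-k/6})\to0$, which proves (b). If $k>12$, then $E(R^2)=o(N^{-1})+O(N^{1-k/6})=o(N^{-1})$. As $E(L^2)=O(N^{-1})$, part (c) follows by the Cauchy--Schwarz inequality. \qed

\end{document}
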